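\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\def\bmin{\beta_{\mathrm{min}}}
\def\bmax{\beta_{\mathrm{max}}}
\def\B{\mathcal B}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\title{Best and worst policies for reciprocally coupled subpopulations in low-prevalence SEIR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single population in the linearized SEIR model, Sheffield showed that constant policies yield the least total activity, and that policies switching at most twice between the extremes yield the most. We treat both problems for any connected network of subpopulations with fixed, reciprocal contacts between groups.

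We find that, up to an error bounded independently of the time horizon, the worst use of a given amount of activity consists of at most two constant {\em formations}. In each formation, every group but at most one is fully open or fully closed. One formation is not always enough, so constant policies need no longer be the worst.

For the best policies, assume also that all groups have the same range of total contact rates and the same initial and final data, with an initial growth rate that a constant policy could sustain. Then opening and closing {\em in unison}, with at most two switches, is optimal up to an explicit additive constant that depends on neither the horizon nor the network. Every near-optimal policy is nearly coordinated outside a bounded amount of time. If the ranges differ, or contacts are not reciprocal, unison can lose a positive amount per unit time. An appendix treats nonlinear notions of activity.
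\end{abstract}

\section{Introduction}

A region that holds infections down while waiting for a vaccine has to ration contact. It can do so across time, by opening and closing, and across groups, by treating towns, schools and workplaces differently. Should the groups open together or take turns? And which arrangement wastes the most?

Sheffield \cite{She} solved the one-population version of this problem in the linearized SEIR model. Constant policies minimize activity, and the maximizers switch at most twice between the extreme transmission rates \cite[Propositions 3.1 and 3.2]{She}. For several subpopulations, he wrote the activity as a term that rewards oscillation minus a term that penalizes unequal prevalence. From this he argued that good policies are coordinated, and suggested that the worst ones may spend long periods in steady formations with a few active leaders \cite[Section 3.2]{She}. The formula does not identify either extreme, because unequal prevalence also permits oscillations that no isolated population can produce. Indeed, we give a one-way ring for which the formula has the same structure and taking turns beats coordination.

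In this note we extend both propositions to connected networks with reciprocal contacts. Theorem~\ref{thm::worst} determines the worst long-run policies on every such network, and contains \cite[Proposition 3.1]{She} as the case of one group. Theorem~\ref{thm::best} concerns groups that share their range of total contact rates and their boundary data, starting from a sustainable growth rate. It shows that the two-switch policy, applied in unison, comes within an explicit constant of the optimum. We do not prove that it is exactly optimal.

The harm done by asynchronous control has been studied in models with no latent stage \cite{Kor,Kat}. With symmetric coupling, such models have symmetric coefficient matrices, and the analogs of our growth bounds follow from standard estimates \cite[Proposition II.5 and Theorem II.6]{Mie}. Latency destroys this symmetry. The lower bound in \cite[Theorem II.6(i)]{Mie} then discards all transmission between groups, and the one in \cite{CGP} replaces transmission rates by their geometric means in time, which is not sharp for slow switching. In the other direction, constant controls maximize the growth of a convex family of positive linear systems in dimension two, but this fails in general from dimension three on \cite{CGG,FMC}. Our system has dimension twice the number of groups.

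All of our conclusions concern the linearized deterministic model. They are not recommendations for any actual epidemic.

\section{Methods}

\subsection{Setup and motivation: coupled subpopulations}

There are $n\geq1$ groups, with population shares $\nu_k>0$ summing to one. Let $E_k(t)>0$ and $I_k(t)>0$ be the exposed and infectious fractions of group $k$. As in \cite{She}, fix $\gamma>0$ and suppose that
\begin{equation}\label{eqn::model}
\dot E_k=-E_k+\beta_k(t)I_k+\sum_{j\neq k}\alpha_{j,k}I_j,\qquad \dot I_k=E_k-\gamma I_k.
\end{equation}
A {\em policy} is a measurable map $\beta$ from $[0,T]$ to the box $\B=\prod_k[\beta_k^-,\beta_k^+]$, where $0\leq\beta_k^-<\beta_k^+$. The constants $\alpha_{j,k}\geq0$ describe contact that the policy cannot change. Unless we say otherwise, the network is connected and {\em reciprocal}:
\begin{equation}\label{eqn::recip}
\nu_k\alpha_{j,k}=\nu_j\alpha_{k,j}.
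\end{equation}
This says that a contact between two groups is counted by both of them. Write $\alpha_k=\sum_{j\neq k}\alpha_{j,k}$. We assume $\beta_k^-+\alpha_k>0$, which is automatic when $n\geq2$. The activity level, total activity and prevalence are
\[
a(\beta)=\sum_k\nu_k\beta_k,\qquad A=\int_0^Ta(\beta(t))\,dt,\qquad P(t)=\sum_k\nu_k\bigl(E_k(t)+I_k(t)\bigr).
\]
Taking $\nu_k=1/n$ gives the symmetric model of \cite{She}, with activity measured per person.

We call $\beta_k+\alpha_k$ the {\em total contact rate} of group $k$. The ranges are {\em matched} if $[\beta_k^-+\alpha_k,\beta_k^++\alpha_k]$ is the same interval $[\bmin,\bmax]$ for every $k$. This holds, for example, on a regular network with common bounds on the $\beta_k$. It also holds on any network if the common bounds are placed on total contact. A policy is {\em in unison} if, at each time, all groups have the same total contact rate. A state is {\em coordinated} if $(E_k,I_k)$ does not depend on $k$. A unison policy keeps a coordinated state coordinated, and reduces \eqref{eqn::model} to the one-population model.

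\subsection{Problem statements}

\begin{prob}\label{prob::worst}
Given the initial state and the total activity $A$, how large can $P(T)$ be?
\end{prob}

\begin{prob}\label{prob::best}
Given the initial and final states, how large can $A$ be?
\end{prob}

Boundary effects disappear if we consider schedules that can be repeated. A {\em cycle} of {\em growth rate} $r$ is a policy, on an interval $[0,T]$ of any length, together with a positive solution satisfying $(E,I)(T)=e^{rT}(E,I)(0)$. Every policy gives a cycle, unique up to scaling, by the Perron--Frobenius theorem.

To remove the first-order terms, put $c=(1-\gamma)/2$ and $g=(1+\gamma)/2$, and define
\[
y_k=e^{gt}I_k,\qquad z_k=e^{gt}(E_k+cI_k),\qquad b_k=\beta_k+\alpha_k+c^2.
\]
Then \eqref{eqn::model} becomes
\begin{equation}\label{eqn::yz}
\dot y=z,\qquad \dot z=M(\beta(t))y,\qquad \bigl(M(\beta)y\bigr)_k=b_ky_k+\sum_{j\neq k}\alpha_{j,k}(y_j-y_k).
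\end{equation}
The matrix $M(\beta)$ has nonnegative entries. By \eqref{eqn::recip} it is self-adjoint for the inner product $\langle x,x'\rangle=\sum_k\nu_kx_kx_k'$, whose norm we denote by $\|\cdot\|$. If $\lambda(\beta)$ is its largest eigenvalue, then the constant policy $\beta$ has growth rate
\[
r(\beta)=\sqrt{\lambda(\beta)}-g.
\]

\subsection{Physics analogy}

In the racecar picture of \cite{She}, each group is a car and activity is fuel. Car $k$ has velocity $V_k=E_k/I_k$. It is convenient to use the shifted position $X_k=\log y_k$ and the shifted velocity $W_k=\dot X_k=z_k/y_k=V_k+c$, which satisfy
\begin{equation}\label{eqn::W}
\dot W_k=b_k-W_k^2+\sum_{j\neq k}\alpha_{j,k}\bigl(e^{X_j-X_k}-1\bigr).
\end{equation}
The last term acts like a system of springs joining the cars. A stretched spring can throw a car forward faster than its engine could, so any account of the fuel must include what the springs store. When all $z_k>0$, the appropriate quantity turns out to be
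\[
\Gamma_{j,k}=\nu_k\alpha_{j,k}\frac{\cosh(X_j-X_k)-1}{W_jW_k}=\nu_k\alpha_{j,k}\frac{(y_j-y_k)^2}{2z_jz_k}.
\]
We will measure the progress of the fleet by
\begin{equation}\label{eqn::Phi}
\Phi=\frac12\sum_k\nu_k\log(y_kz_k)-\frac12\sum_{j<k}\Gamma_{j,k}.
\end{equation}

\section{Results}

Throughout, $C$ denotes a constant that depends only on $\gamma$, $\nu$, $\alpha$ and $\B$. It never depends on $T$, the policy or the boundary data.

\subsection{Activity minimizers}

Let $\mathcal H$ be the convex hull of the planar set $\{(a(\beta),r(\beta)):\beta\in\B\}$, and let
\[
R(a)=\max\{r:(a,r)\in\mathcal H\},\qquad a\in[a(\beta^-),a(\beta^+)].
\]
This function is defined using constant policies alone. We will see that it is continuous and strictly increasing. Call $\beta\in\B$ a {\em formation} if $\beta_k\in\{\beta_k^-,\beta_k^+\}$ for all but at most one $k$.

\begin{thm}\label{thm::worst}
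On any connected reciprocal network, with arbitrary ranges, the following hold.
\begin{enumerate}
\item[(a)] Every policy, from every initial state, satisfies
\[
\log\frac{P(T)}{P(0)}\leq T\,R(A/T)+C.
\]
\item[(b)] For each $a\in[a(\beta^-),a(\beta^+)]$ there are two formations and a $\theta\in[0,1]$ with the following property. Using the first for time $\theta T$ and the second for time $(1-\theta)T$ gives $A=aT$ and $\log\bigl(P(T)/P(0)\bigr)\geq TR(a)-C$, for every $T$ and every initial state.
\item[(c)] For $r\in[r(\beta^-),r(\beta^+)]$, the infimum of $A/T$ over cycles of growth rate $r$ is exactly $R^{-1}(r)$. In particular, a constant policy $\beta$ minimizes $A/T$ among cycles with its growth rate if and only if $r(\beta)=R(a(\beta))$.
\end{enumerate}
\end{thm}

When $n=1$, the function $r(\beta)=\sqrt{\beta+c^2}-g$ is concave. Then (c) says that every constant policy is a minimizer, which is \cite[Proposition 3.1]{She}.

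This already fails for two identical groups. Take $\gamma=1$, $\alpha_{1,2}=\alpha_{2,1}=1/2$ and $\beta_k\in[1/4,9/4]$. A constant policy has zero growth exactly when $(1-\beta_1)(1-\beta_2)=1/4$ with both factors positive. The least active such policy is $(2/3,1/4)$, with $a=11/24\approx0.458$. On the other hand, the formations $(17/8,1/4)$ and $(1/4,1/4)$ have growth rates $1/2$ and $\sqrt3/2-1$. Weighting the first by $\theta=(3-\sqrt3)/6$ gives zero growth with $a=1/4+15\theta/16\approx0.448$.

The main point of the theorem is (a), which rules out resonances between the schedule and the network. We prove it by forming a running average of the policy, which is again a point of $\B$, and building from that average a moving Euclidean norm. See Appendix~\ref{app::proofs}.

\subsection{Activity maximizers}

The next identity says that the fleet advances at least as fast as the average of the cars' steady-state speeds $\sqrt{b_k}$.

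\begin{prop}\label{prop::identity}
On any reciprocal network, with arbitrary ranges, suppose that $z_k(0)>0$ for all $k$. Then, almost everywhere, $\dot\Phi=\sum_k\nu_k\sqrt{b_k}+D$, where
\[
D=\sum_k\nu_k\frac{(W_k-\sqrt{b_k})^2}{2W_k}+\frac12\sum_{j<k}\Gamma_{j,k}\Bigl(\frac{\dot z_j}{z_j}+\frac{\dot z_k}{z_k}\Bigr),
\]
and every term of $D$ is nonnegative. Consequently, every cycle satisfies
\begin{equation}\label{eqn::lower}
r+g\geq\frac1T\int_0^T\sum_k\nu_k\sqrt{b_k(t)}\,dt.
\end{equation}
\end{prop}

For $n=1$ this is a familiar manipulation of the Riccati equation, used for instance in entropy bounds for geodesic flows \cite{OS}. The product of the coordinates also appears as a Lyapunov function in \cite[Theorem II.6]{Mie}. The new ingredient is the correction $\Gamma_{j,k}$.

Now suppose that the ranges are matched, and set
\[
p=\sqrt{\bmin+c^2},\qquad q=\sqrt{\bmax+c^2},\qquad \Delta=(p+q)\log\frac{(p+q)^2}{4pq}.
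\]
The interval $[p,q]$ consists of the values of $W$ that a constant unison policy can sustain. For coordinated boundary data we drop the subscript $k$ and define
\[
A^*=(p+q)\Bigl(gT+\log\frac{I(T)}{I(0)}+\frac12\log\frac{W(T)}{W(0)}\Bigr)-\Bigl(pq+c^2+\sum_k\nu_k\alpha_k\Bigr)T.
\]
A unison policy is {\em bang-bang} if it alternates between {\em open} phases, with total contact rate $\bmax$, and {\em closed} phases, with total contact rate $\bmin$.

\begin{thm}\label{thm::best}
Consider Problem~\ref{prob::best} on a connected reciprocal network with matched ranges. Suppose that the initial and final states are coordinated, that $W(0)\in[p,q]$, and that some policy meets these data.
\begin{enumerate}
\item[(a)] Every policy meeting the data has $A\leq A^*$.
\item[(b)] Some bang-bang unison policy with at most two switches meets the data and has $A\geq A^*-\Delta$. Any bang-bang unison policy that meets the data with at most $J$ open and $J$ closed phases has $A\geq A^*-J\Delta$.
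\item[(c)] If a policy meets the data and has $A\geq A^*-\eta$, then for all $j$ and $k$,
\[
\int_0^T\Bigl[\Bigl(\log\frac{I_j}{I_k}\Bigr)^2+(b_j-b_k)^2+(\beta_k-\beta_k^-)(\beta_k^+-\beta_k)+\dot V_k^2\Bigr]dt\leq C\eta.
\]
This applies to every maximizer, with $\eta=\Delta$.
\end{enumerate}
\end{thm}

Thus the freedom to treat the groups differently is worth at most $\Delta$ in total, whatever the horizon, the number of groups or the shape of the network. For the values $\gamma=1$, $\bmin=1/4$ and $\bmax=9/4$ used in \cite{She}, we have $\Delta=2\log(4/3)\approx0.58$. This is less than one mean incubation period of contact at the break-even rate. By (c), under a maximizer, the prevalences of two given groups differ by a factor exceeding $e^\epsilon$ for a total time of at most $C/\epsilon^2$.

Part (a) remains true if upper and lower bounds are imposed on the $I_k$. So the oscillating policies of \cite[Proposition 3.3]{She}, applied in unison, lose at most $\Delta$ per oscillation against all network policies with the same data and bounds.

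\subsection{When coordination fails}

Neither matched ranges nor reciprocity can be dropped from Theorem~\ref{thm::best}.

\begin{prop}\label{prop::fail}
In each of the following cases there is a cycle for which $A/T$ exceeds the supremum of $A/T$ over unison cycles with the same growth rate.
\begin{enumerate}
\item[(a)] The network is connected and reciprocal, and the ranges of total contact rates are not all equal but share an interval of positive length.
\item[(b)] There are eight equal groups on a one-way ring: $\alpha_{k+1,k}=1$ with indices modulo $8$, and all other $\alpha_{j,k}$ vanish. Also $\gamma=1$ and $\B=[0,\delta]^8$, with $\delta>0$ sufficiently small.
\end{enumerate}
\end{prop}

In (b) the ranges are matched, and each group sends out as much contact as it receives. The better policy is a wave of openings that travels around the ring.

\section{Discussion}

For connected reciprocal networks with matched ranges, the long-run picture is now complete: the closure of the set of pairs $(A/T,r)$ achieved by cycles is $\mathcal H$. Indeed, Theorem~\ref{thm::worst} puts every cycle on or below the graph of $R$. Inequality \eqref{eqn::lower} and concavity of the square root put it on or above the chord from ``all closed'' to ``all open.'' Slow successions of constant policies approach every point in between. The best boundary is approached by treating all groups alike, and the worst by passing through at most two formations.

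Some questions remain. We do not know whether the unison policy of Theorem~\ref{thm::best} is exactly optimal at a finite horizon. With fixed upper and lower bounds on prevalence, our error grows with the number of oscillations, so it does not determine the optimal long-run rate. With unmatched ranges, we have found the worst policies but only a bound, namely \eqref{eqn::lower}, on the best.

\appendix

\section{Proofs}\label{app::proofs}

We start with three standard consequences of positivity.

\smallskip\noindent
{\bf (P1)} In either set of coordinates, $(E,I)$ or $(y,z)$, the coefficient matrix is irreducible, nonnegative off the diagonal, and nondecreasing in $\beta$. So the transition matrix over any interval lies entrywise between those of the constant policies $\beta^-$ and $\beta^+$, and has positive entries. Its top eigenvalue is simple, with an eigenvector that is positive in both sets of coordinates. Hence $z>0$ along every cycle. Also, for fixed $T$, the growth rate depends continuously on the policy in $L^1$.

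\smallskip\noindent
{\bf (P2)} If the policy equals a constant $\beta$ on $[s,t]$, then
\[
\bigl|\log P(t)-\log P(s)-r(\beta)(t-s)\bigr|\leq C.
\]
To see this, pair $(E,I)$ with the normalized left Perron vector of the coefficient matrix. The result grows at rate exactly $r(\beta)$. It is comparable to $P$, because the vector is positive and continuous on the compact set $\B$.

\smallskip\noindent
{\bf (P3)} Suppose that $r(\beta')\neq r(\beta'')$ and $r=\theta r(\beta')+(1-\theta)r(\beta'')$, with $\theta\in[0,1]$. By (P1) and the intermediate value theorem, for every $T$ there is a cycle of growth rate exactly $r$ that uses $\beta'$ for a fraction $\theta_T$ of the time and then $\beta''$. By (P2), $\theta_T\to\theta$ as $T\to\infty$.

\subsection{The worst policies}

We will need one elementary inequality. For $v\geq1$, define
\begin{equation}\label{eqn::mh}
m=\frac{3v^2-2v+1}{4},\qquad h=\frac{v^2+2v-1}{4},\qquad \sigma_0=\min\{v-1,v/2\}.
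\end{equation}
Then $m+h=v^2$ and $m,h\geq1/2$. The derivatives in $v$ are $m'=(3v-1)/2$ and $h'=(v+1)/2$. Direct expansion, together with $\sigma_0\leq v/2$, gives
\begin{equation}\label{eqn::facts}
\begin{gathered}
v^2+1\leq4m,\qquad 4mh'-(v^2+1)m'=(v-1)^2,\\
h'\sigma_0\leq h,\qquad m'\sigma_0\leq2m,\qquad m'\leq3h'.
\end{gathered}
\end{equation}

\begin{lem}\label{lem::poly}
Let $v\geq1$, $0\leq w\leq v^2+1$ and $\sigma\geq-\sigma_0$. Put $d=m'\sigma$ and $f=h'\sigma$. Then
\[
K:=8m\bigl[4h(2m+d)+f(w+2d+4m)\bigr]-w(w+2d)^2\geq0.
\]
\end{lem}

\begin{proof}
Let $\xi=4mh'-wm'$. By \eqref{eqn::facts} we have $0\leq\xi\leq4mh'$, and hence $\sigma\xi\geq-4mh$. Therefore
\[
\partial_\sigma K=8m'(4mh+\sigma\xi)+8mh'(4m-w)+4w\xi\geq0,
\]
and we may take $\sigma=-\sigma_0$. For this value,
\[
\partial_wK=8mf-(w+2d)(3w+2d)\leq8mf+\tfrac43d^2=\sigma_0\bigl(\tfrac43(m')^2\sigma_0-8mh'\bigr)\leq0,
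\]
again by \eqref{eqn::facts}. So we may also take $w=v^2+1$.

If $v\leq2$, then $\sigma=1-v$. Put $x=v(2-v)\in[0,1]$. We find $2m+d=v$, $w+2d=2x$ and $w+2d+4m=(v+1)^2$, so that
\[
K=4m(1+4v^2-v^4)-4wx^2.
\]
This is nonnegative, since $4m\geq w$ and $1+4v^2-v^4=1+xv(2+v)\geq1+3x\geq4x^2$.

If $v\geq2$, then $\sigma=-v/2$. We find $2m+d=(3v^2-3v+2)/4$, $w+2d=-(v^2-v-2)/2$ and $w+2d+4m=(5v^2-3v+4)/2$, so that
\[
4K=4m(v^4+4v^3-15v^2+10v-4)-w(v^2-v-2)^2.
\]
Again $4m\geq w$, and the first quartic exceeds $(v^2-v-2)^2$ by $6v(v-1)^2-8>0$.
\end{proof}

The next lemma says that an affine bound on growth that holds for all constant policies holds for all policies.

\begin{lem}\label{lem::affine}
Let $\ell(\beta)=\ell_0+\kappa\bigl(a(\beta)-a(\beta^-)\bigr)$ with $\kappa\geq0$, and suppose that $\sqrt{\lambda(\beta)}\leq\ell(\beta)$ on $\B$. Then every solution of \eqref{eqn::yz} satisfies
\[
\|y(T)\|+\|z(T)\|\leq C_\ell\exp\Bigl(\int_0^T\ell(\beta(t))\,dt\Bigr)\bigl(\|y(0)\|+\|z(0)\|\bigr),
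\]
where $C_\ell$ depends only on upper bounds for $1/\ell_0$ and $\max_\B\ell$.
\end{lem}

\begin{proof}
Changing the unit of time replaces $M$ by $M/\ell_0^2$ and $\ell$ by $\ell/\ell_0$. So we may assume $\ell_0=1$, and then $\ell\geq1$ on $\B$.

\smallskip\noindent
{\em Step 1: locating the spectrum.} Define a $C^1$ function by $v(l)=l$ for $1\leq l\leq2$ and $v(l)=2\sqrt{l-1}$ for $l\geq2$. Note that $1\leq v(l)\leq l$. We claim that
\begin{equation}\label{eqn::spec}
\text{the spectrum of $M(\beta)$ lies in }\bigl[-1,\,v(\ell(\beta))^2\bigr]\qquad\text{for every }\beta\in\B.
\end{equation}
The nonnegative matrix $M(\beta^-)$ has spectral radius $\lambda(\beta^-)\leq1$, and $M(\beta)-M(\beta^-)$ is a nonnegative diagonal matrix. This gives the lower bound. The upper bound is our hypothesis when $l=\ell(\beta)\leq2$. When $l>2$, the point $\beta'=\beta^-+(\beta-\beta^-)/(l-1)$ lies in $\B$ and has $\ell(\beta')=2$. Since $M(\beta')\geq M(\beta)/(l-1)$ entrywise, we get $\lambda(\beta)\leq(l-1)\lambda(\beta')\leq4(l-1)$.

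\smallskip\noindent
{\em Step 2: averaging the policy.} To a point $\bar\beta\in\B$ associate $l=\ell(\bar\beta)$, $v=v(l)$, the numbers in \eqref{eqn::mh}, and $\mu=\sqrt m$. Let $\bar\beta(t)$ solve
\[
\frac{d\bar\beta}{dt}=2\mu\,\bigl(\beta(t)-\bar\beta\bigr),\qquad\bar\beta(0)=\beta^-.
\]
The right side is Lipschitz in $\bar\beta$. The solution is a weighted average of $\beta^-$ and past values of the policy, so it stays in $\B$. All derivatives below exist almost everywhere. Write $M=M(\beta(t))$ and $N=M(\bar\beta(t))$. Since $M(\cdot)$ and $\ell$ are affine,
\begin{equation}\label{eqn::avg}
M=N+\frac{\dot N}{2\mu},\qquad \ell(\beta(t))=l+\frac{\dot l}{2\mu}.
\end{equation}
Put $\sigma=\dot v/(2\mu)$. As $\ell\geq1$, we have $\sigma\geq-(l-1)\,dv/dl=-\sigma_0$. In the notation of Lemma~\ref{lem::poly}, $\dot\mu=d$ and $\dot h=2\mu f$.

\smallskip\noindent
{\em Step 3: a moving norm.} Identifying scalars with multiples of the identity matrix, define
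\[
Q=\frac{v^2-N}{2\mu},\qquad\zeta=\frac{z+(Q-\mu)y}{\sqrt h},\qquad G=\|y\|^2+\|\zeta\|^2.
\]
By \eqref{eqn::spec}, the self-adjoint matrix $Q$ has eigenvalues $x=w/(2\mu)$ with $0\leq w\leq v^2+1$. In particular, $G$ is comparable to $\|y\|^2+\|z\|^2$, with constants depending only on an upper bound for $\ell$.

From \eqref{eqn::avg} we get $M+\dot Q-\dot\mu=N+f-(d/\mu)Q$. We also have $N-(Q-\mu)^2=h-Q^2$. So \eqref{eqn::yz} becomes
\[
\dot y=(\mu-Q)y+\sqrt h\,\zeta,\qquad
\dot\zeta=\frac{h+f-Q^2-(d/\mu)Q}{\sqrt h}\,y+\Bigl(Q-\mu-\frac{\mu f}{h}\Bigr)\zeta.
\]
The only matrix left is $Q$. At a fixed time, expand these vectors in an orthonormal eigenbasis of $Q$. Then $\dot G/2=\langle y,\dot y\rangle+\langle\zeta,\dot\zeta\rangle$ splits into quadratic forms in two variables, one for each eigenvalue $x$. Put $\omega=1+f/(2h)$, which is at least $1/2$ by \eqref{eqn::facts}. The larger eigenvalue of the form belonging to $x$ is $-\mu f/(2h)+\sqrt{S(x)}$, where
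\[
S(x)=(\mu\omega-x)^2+\Bigl(\sqrt h\,\omega-\frac{x(x+d/\mu)}{2\sqrt h}\Bigr)^2.
\]
Substituting $x=w/(2\mu)$ and using Lemma~\ref{lem::poly},
\[
S(x)-v^2\omega^2=\frac{w}{4m}\Bigl[w-\omega(w+2d+4m)+\frac{w(w+2d)^2}{16hm}\Bigr]=-\frac{wK}{64hm^2}\leq0.
\]
For a nonzero solution, it follows from this, $v\leq l$ and \eqref{eqn::avg} that
\[
\frac{\dot G}{2G}\leq v\omega-\frac{\mu f}{2h}=v+\frac{(v-\mu)\dot h}{4\mu h}\leq\ell(\beta(t))-\frac{\dot l}{2\mu}+\frac{(v-\mu)\dot h}{4\mu h}.
\]
The numbers $v$, $\mu$ and $h$ are fixed positive $C^1$ functions of $l$. So the last two terms form the time derivative of a fixed $C^1$ function of $l$. Since $l$ stays in $[1,\max_\B\ell]$, their integral is bounded independently of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::worst}]
The point $(a,R(a))$ lies on the boundary of the convex hull of a compact planar set. It is therefore a convex combination of two points of that set:
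\begin{equation}\label{eqn::two}
a=\theta a(\beta')+(1-\theta)a(\beta''),\qquad R(a)=\theta r(\beta')+(1-\theta)r(\beta'').
\end{equation}
The function $\lambda$ is convex, being a maximum of affine Rayleigh quotients. On each slice of $\B$ where $a(\beta)$ is fixed, it attains its maximum at an extreme point. Such a point is a formation, since two non-extreme coordinates could be perturbed in opposite directions within the slice. Hence we may take $\beta'$ and $\beta''$ to be formations. Applying (P2) twice proves (b).

By irreducibility, $r(\beta)<r(\beta^+)$ for $\beta\neq\beta^+$. By \eqref{eqn::two}, the concave function $R$ is thus maximal only at its right endpoint, so it is strictly increasing. Moreover, $0<\lambda(\beta^-)\leq\lambda(\beta)\leq\lambda(\beta^-)+\max_k(\beta_k-\beta_k^-)$. This gives $R(a)-R(a(\beta^-))\leq C(a-a(\beta^-))$. So $R$ is continuous, and at every point it has a supporting line with slope $\kappa\in[0,C]$.

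Given a policy, take such a line at $A/T$, and put
\[
\ell(\beta)=g+R(A/T)+\kappa\bigl(a(\beta)-A/T\bigr).
\]
Then $\sqrt{\lambda(\beta^-)}\leq\sqrt{\lambda(\beta)}\leq\ell(\beta)\leq C$ on $\B$, and $\int_0^T\ell(\beta(t))\,dt=gT+TR(A/T)$. Since $\|y\|+\|z\|$ is comparable to $e^{gt}P(t)$, Lemma~\ref{lem::affine} gives (a).

For (c), apply (a) to many repetitions of a cycle. This yields $r\leq R(A/T)$, that is, $A/T\geq R^{-1}(r)$. Conversely, use \eqref{eqn::two} with $a=R^{-1}(r)$. If $r(\beta')\neq r(\beta'')$, then (P3) gives cycles of growth rate $r$ with $A/T\to a$. Otherwise both constant policies have growth rate $r$, and one of them has activity level at most $a$.
\end{proof}

\subsection{The best policies}

\begin{proof}[Proof of Proposition~\ref{prop::identity}]
Since $M$ has nonnegative entries and $y>0$, we have $\dot z_k\geq0$. So $z_k$ stays positive and every term of $D$ is nonnegative. By \eqref{eqn::yz} and \eqref{eqn::recip},
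\[
\frac{d}{dt}\sum_k\nu_k\log(y_kz_k)=\sum_k\nu_k\Bigl(W_k+\frac{b_k}{W_k}\Bigr)+\sum_{j<k}\nu_k\alpha_{j,k}(y_j-y_k)\Bigl(\frac1{z_k}-\frac1{z_j}\Bigr).
\]
On the other hand,
\[
\dot\Gamma_{j,k}=\nu_k\alpha_{j,k}(y_j-y_k)\Bigl(\frac1{z_k}-\frac1{z_j}\Bigr)-\Gamma_{j,k}\Bigl(\frac{\dot z_j}{z_j}+\frac{\dot z_k}{z_k}\Bigr).
\]
The terms of indefinite sign cancel in $\dot\Phi$. The identity now follows from $W+b/W=2\sqrt b+(W-\sqrt b)^2/W$. Over a cycle, $(y,z)$ is positive by (P1) and is multiplied by $e^{(r+g)T}$. This leaves each $\Gamma_{j,k}$ unchanged, so $\Phi$ increases by $(r+g)T$. That gives \eqref{eqn::lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::best}]
In a coordinated state, $\Phi=gt+\log I+\frac12\log W$. Also
\begin{equation}\label{eqn::chord}
b_k=(p+q)\sqrt{b_k}-pq-(\sqrt{b_k}-p)(q-\sqrt{b_k}).
\end{equation}
So by Proposition~\ref{prop::identity}, every policy meeting the data satisfies
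\begin{equation}\label{eqn::loss}
A^*-A=\int_0^T\Bigl[(p+q)D+\sum_k\nu_k(\sqrt{b_k}-p)(q-\sqrt{b_k})\Bigr]dt.
\end{equation}
Since $\sqrt{b_k}\in[p,q]$, this proves (a).

For (b), take any policy meeting the data. By reciprocity, $\bar y=\sum_k\nu_ky_k$ satisfies $\ddot{\bar y}=\sum_k\nu_kb_ky_k\in[p^2\bar y,q^2\bar y]$. So $W=\dot{\bar y}/\bar y$ solves the one-population equation $\dot W=b-W^2$ for some $b(t)\in[p^2,q^2]$. Any such solution started in $[p,q]$ stays there. A unison policy meets the data as soon as its path has the same endpoints $w_0=W(0)$ and $w_1=W(T)$, and the same integral, as $W$. A two-switch policy that does so is supplied by \cite[Proposition 3.2]{She}, but here is a direct argument.

Suppose $w_0\leq w_1$. For $0\leq s\leq t\leq T$, let $W_{s,t}$ be the path from $w_0$ that is open on $[s,t]$ and closed elsewhere. Its final value is continuous, strictly increasing in $t$ and strictly decreasing in $s$, and $W_{s,s}(T)\leq w_0\leq w_1\leq W_{0,T}(T)$. So there is an $s_*$ with $W_{s_*,T}(T)=w_1$. For each $s\in[0,s_*]$ there is a unique $t(s)$, continuous in $s$, with $W_{s,t(s)}(T)=w_1$, and $t(s_*)=T$. Comparing solutions forward from $0$ and backward from $T$ gives $W_{s_*,T}\leq W\leq W_{0,t(0)}$ on $[0,T]$. By the intermediate value theorem, some $W_{s,t(s)}$ has the same integral as $W$. If $w_0>w_1$, exchange the roles of open and closed.

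For a bang-bang unison policy, the sum in \eqref{eqn::loss} and all the $\Gamma_{j,k}$ vanish. Writing $W$ now for its own path, we have
\[
D=\Bigl(\frac1{2W}-\frac1{W+q}\Bigr)|\dot W|\quad\text{when open},\qquad
D=\Bigl(\frac1{W+p}-\frac1{2W}\Bigr)|\dot W|\quad\text{when closed}.
\]
Both coefficients are nonnegative on $[p,q]$. The path rises when open and falls when closed. One full rise and one full fall across $[p,q]$ would contribute
\[
(p+q)\int_p^q\Bigl(\frac1{x+p}-\frac1{x+q}\Bigr)dx=\Delta
\]
to \eqref{eqn::loss}. This gives the bound $J\Delta$. For the two-switch policy with $w_0\leq w_1$, the first fall lies below $w_0$ and the second lies above $w_1$. Together they cover $[p,q]$ at most once, so the loss is at most $\Delta$. When $w_0>w_1$, the same is true of the two rises.

For (c), we first note that all ratios among $y_1,\dots,y_n,z_1,\dots,z_n$ are bounded by $C$. For $t\geq1$ this follows from (P1) on $[t-1,t]$. For $t\leq1$ it holds because the coordinates are comparable at time $0$, are nondecreasing, and grow by a bounded factor. In particular, $W_k$ and $\dot z_k/z_k\geq p^2\min_jy_j/z_k$ are bounded above and below by positive constants.

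Put $x_{j,k}=\log(I_j/I_k)$. By \eqref{eqn::loss}, the integrals of
\[
(W_k-\sqrt{b_k})^2,\qquad(b_k-p^2)(q^2-b_k)=(\beta_k-\beta_k^-)(\beta_k^+-\beta_k),\qquad x_{j,k}^2
\]
are at most $C\eta$, the last whenever $\alpha_{j,k}>0$. Summing along paths in the network extends the last bound to all pairs. Equation \eqref{eqn::W} then gives $\int\dot V_k^2=\int\dot W_k^2\leq C\eta$. Since $x_{j,k}$ vanishes at $0$ and $T$, integration by parts and Cauchy--Schwarz give
\[
\int_0^T(W_j-W_k)^2dt=-\int_0^Tx_{j,k}(\dot W_j-\dot W_k)\,dt\leq C\eta.
\]
Together with the bound on $\int(W_k-\sqrt{b_k})^2$, this yields $\int(b_j-b_k)^2\leq C\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop::fail}]
Let $[p^2,q^2]$ be the intersection of the ranges of the $b_k$, with $0<p<q$. Define the {\em surplus} of a cycle to be
\[
\frac1T\int_0^T\sum_k\nu_kb_k\,dt-(p+q)(r+g)+pq.
\]
A unison cycle is coordinated, by uniqueness of the Perron vector, so it is a one-population cycle. By \eqref{eqn::lower} with $n=1$ and by \eqref{eqn::chord}, its surplus is at most zero. So it suffices to find a cycle with positive surplus and $r+g\in(p,q)$.

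In case (a), suppose that $b_1$ is allowed to exceed $q^2$. Take the constant policy with $b_1=q^2+\epsilon$ and all other $b_k=q^2$. At $\epsilon=0$ the top eigenvalue $q^2$ is simple, with unit eigenvector $(1,\dots,1)$. Hence $\lambda=q^2+\nu_1\epsilon+O(\epsilon^2)$, and the surplus is $\nu_1\epsilon(q-p)/(2q)+O(\epsilon^2)$, which is positive for small $\epsilon>0$. Use (P3) to alternate this policy with $b_k\equiv p^2$, whose surplus is zero. If instead $b_1$ is allowed to fall below $p^2$, take $b_1=p^2-\epsilon$ and all other $b_k=p^2$. The surplus is $\nu_1\epsilon(q-p)/(2p)+O(\epsilon^2)$, and we alternate with $b_k\equiv q^2$.

In case (b), $p=1$ and $q=\sqrt{1+\delta}$. Let $\chi$ be the indicator of $\{t:\sin t>0\}$, and use $\beta_k(t)=\delta\chi(t+k\pi/4)$ with $T=2\pi$. Then $y_k(t)=e^{st}\varphi(t+k\pi/4)$ solves \eqref{eqn::yz} if $\varphi$ is $2\pi$-periodic and
\begin{equation}\label{eqn::wave}
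(\partial_t+s)^2\varphi-\varphi(\cdot+\pi/4)=\delta\chi\varphi.
\end{equation}
We solve this in $L^2$ for $s\in\mathbb R$ and a periodic $\varphi\in H^2$ of mean one. At $\delta=0$, a solution is $\varphi=1$, $s=1$. The linearization there sends an increment in $s$ to twice that constant, and multiplies the $j$th Fourier mode, for $j\neq0$, by
\[
L_j=(1+ij)^2-e^{ij\pi/4}.
\]
Since $|L_j|\geq j^2$, the linearization is invertible. The implicit function theorem gives a solution that is smooth in $\delta$, and the derivative of $\varphi$ at $\delta=0$ has Fourier coefficients $\hat\chi_j/L_j$. For small $\delta$, both $y$ and $z$ are positive, so we have a cycle with $r+g=s$. Averaging \eqref{eqn::wave} gives
\[
s^2=1+\frac\delta2+\delta^2\sum_{j\neq0}|\hat\chi_j|^2\,\mathrm{Re}\frac1{L_j}+O(\delta^3).
\]
Every $L_j$ with $j\neq0$ has negative real part, and $|\hat\chi_{\pm1}|=1/\pi$. Keeping only $j=\pm1$, we see that the sum is at most
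\[
-\frac{\sqrt2}{\pi^2(5-2\sqrt2)}<-0.065<-\frac1{16}.
\]
Meanwhile $\bigl((p+q)/2\bigr)^2=1+\delta/2-\delta^2/16+O(\delta^3)$. So $p<s<(p+q)/2$ for small $\delta$. Each $b_k$ has mean $(p^2+q^2)/2$, so the surplus is $(p+q)\bigl((p+q)/2-s\bigr)>0$.
\end{proof}

\section{More general utility functions}

To model crowding, Sheffield \cite[Appendix B]{She} replaces the transmission rate in the objective by a nonlinear function of it. In our setting, let $u$ be continuous and increasing on $[\bmin,\bmax]$, and define
\[
U=\int_0^T\sum_k\nu_k\,u\bigl(\beta_k(t)+\alpha_k\bigr)\,dt.
\]
Let $\hat u$ be the least concave majorant of $s\mapsto u(s^2-c^2)$ on $[p,q]$. The choice of $u$ affects which contact levels are worth using, but coordination remains optimal in the long run.

\begin{prop}
On a connected reciprocal network with matched ranges, fix $r$ with $r+g\in[p,q]$. The supremum of $U/T$ over cycles of growth rate $r$ is $\hat u(r+g)$. It is approached by unison cycles with at most two constant phases.
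\end{prop}

\begin{proof}
The function $\hat u$ is concave and nondecreasing. By Jensen's inequality and \eqref{eqn::lower},
\[
\frac UT\leq\hat u\Bigl(\frac1T\int_0^T\sum_k\nu_k\sqrt{b_k}\,dt\Bigr)\leq\hat u(r+g).
\]
Conversely, $(r+g,\hat u(r+g))$ is a convex combination of two points $(s_i,u(s_i^2-c^2))$ with $s_i\in[p,q]$. The constant unison policy $b_k\equiv s_i^2$ has growth rate $s_i-g$. If $s_1=s_2$, it attains the bound. Otherwise (P3) gives two-phase cycles that approach it.
\end{proof}

\end{document}
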